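\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\Star}{\mathrm{Star}}

\begin{document}
\title[The Path Maximizes 1-Wasserstein Distance]{The Path Stochastically Maximizes 1-Wasserstein Distance on the Simplex of a Connected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Draw two probability measures independently and uniformly from the simplex over the vertices of a connected graph with $n$ vertices and unit edges. We prove that their 1-Wasserstein distance is stochastically largest for the path, and among trees stochastically smallest for the star. For trees the comparison holds edge by edge: under a suitable coupling, the $k$th largest mass crossing an edge of the tree is at most the $k$th largest mass crossing an edge of the path, for all $k$ at once. The same is true for symmetric Dirichlet laws with parameter at least one, for uniform histograms of equal size, and for uniform samples of equal size drawn with or without replacement. It follows that, among compact connected metric spaces of length one, the interval stochastically maximizes the cost of matching two samples of equal size from the length measure.
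\end{abstract}

\maketitle

\section{Introduction}

The 1-Wasserstein distance, or earth mover's distance, compares two distributions using the geometry of the space that carries them. To decide whether an observed distance is large, one has to know how large the distance between two random distributions can be.

Let $G$ be a connected simple graph on $[n]=\{1,\dots,n\}$, $n\ge 3$, with shortest path metric $d_G$. For nonnegative measures $\mu,\nu$ on $[n]$ of equal total mass, put
\[
W_1^G(\mu,\nu)=\min_{\pi}\sum_{i,j}d_G(i,j)\,\pi(i,j),
\]
where $\pi\ge0$ has marginals $\mu$ and $\nu$. For a tree $T$ the minimum is explicit. If $A_e$ is either component of $T$ with the edge $e$ removed, then \cite{EM}
\begin{equation}\label{eq_tree}
W_1^T(\mu,\nu)=\sum_e|\mu(A_e)-\nu(A_e)|.
\end{equation}
We call the summand the \emph{load} of $e$. It is the mass that has to cross $e$.

Let $X_G=W_1^G(\mu,\nu)$, where $\mu$ and $\nu$ are independent and uniform on the probability simplex, and write $X_n$ when $G$ is the path. Bourn and Willenbring \cite{BW} introduced $\E(X_n)$ as a benchmark for clustering grade distributions and found a recurrence for it. Frohmader and Volkmer \cite{FV} obtained $\E(X_n)$ and $\E(X_n^2)$ in closed form and asked about the whole distribution. Bourn and Erickson \cite{BE} found the mean for histograms with a fixed number of items. These computations rest on the linear order of the ground space. What do they tell us about other graphs?

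This paper shows that the path is the worst case at every threshold: $\PP(X_G>r)\le\PP(X_n>r)$ for all $G$ and $r$. Every upper bound for a moment, a tail or a quantile of $X_n$ therefore holds on all connected graphs, with no loss. The proof covers the usual discrete models as well, including random bipartite matching.

When $\mu$ and $\nu$ are uniform point masses, comparing means gives the classical fact that the path maximizes the Wiener index \cite{EJS}. The closest distributional statement that we know is the conjecture of Benjamini, H\"aggstr\"om and Mossel \cite{BHM} that paths maximize the range of graph-indexed random walks. See Berger, Ji and Metz \cite{BJM} for trees and Zhu \cite{Zhu} for the expected range. For a tree, that problem puts independent variables on the edges and measures their sums at the vertices. Here the variables sit at the vertices and their sums are measured on the edges. We have not found an earlier stochastic comparison of this kind for transport costs.

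Section \ref{sec_results} states the results and shows by examples where they stop. Section \ref{sec_approach} reduces them to a positivity property of generating functions. Section \ref{sec_proof} proves the results for graphs, and Section \ref{sec_cont} those for continuous spaces. Appendix \ref{app} supplies an expansion used in Section \ref{sec_approach}.

\section{Main Results and Discussion}\label{sec_results}

For random vectors we write $Y\st Y'$ if $\E F(Y)\le\E F(Y')$ for every bounded measurable $F$ that is nondecreasing in each coordinate. By Strassen's theorem this holds exactly when there is a coupling with $Y\le Y'$ coordinatewise. The relation is preserved under convergence in distribution. For both facts see \cite{KKO}.

We call the following laws for a random measure $\mu$ on $[n]$ \emph{admissible}.
\begin{enumerate}
\item[(D)] The Dirichlet law with parameters $(\alpha,\dots,\alpha)$, where $\alpha\ge1$. The case $\alpha=1$ is the uniform law on the simplex.
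\item[(H)] The law on histograms $\mu\in\Z_{\ge0}^n$ of a fixed total $s\ge1$ with probabilities proportional to $\prod_i w_{\mu(i)}$, where
\begin{equation}\label{eq_g}
g(z)=\sum_{j\ge0}w_jz^j=e^{\gamma z}\prod_i(1+a_iz)\prod_j(1-b_jz)^{-\alpha_j}.
\end{equation}
The products are finite, $\gamma,a_i,b_j\ge0$, $\alpha_j\ge1$, and the normalizing constant $Z=[z^s]g(z)^n$ is assumed positive.
\end{enumerate}
In (H), $g=(1-z)^{-1}$ gives the uniform histograms of \cite{BW,BE}, $g=e^z$ gives $s$ independent uniform vertices, and $g=1+z$ gives a uniform subset of size $s$. Admissible laws are invariant under permutations of $[n]$, so the labelling of a graph does not matter.

For $2\le d\le n-1$, the \emph{broom} $B_{n,d}$ consists of a vertex with $d-1$ leaves and one path of $n-d$ edges attached to it. Thus $B_{n,2}=\Path_n$ and $B_{n,n-1}=\Star_n$.

\begin{thm}\label{thm_graph}
Let $\mu,\nu$ be independent with the same admissible law, and let $G$ be a connected graph on $[n]$. Then
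\[
W_1^G(\mu,\nu)\st W_1^{\Path_n}(\mu,\nu).
\]
In particular, $X_G\st X_n$. If $G$ has a vertex of degree at least $d\ge2$, the path can be replaced by $B_{n,d}$. If $G$ is a tree, then also $W_1^{\Star_n}(\mu,\nu)\st W_1^G(\mu,\nu)$.
\end{thm}

Theorem \ref{thm_graph} comes from a comparison of all the loads together. For a tree $T$, let $L(T)\in\R^{n-1}$ list the loads of its edges in decreasing order.

\begin{thm}\label{thm_loads}
Let $\mu,\nu$ be independent with the same admissible law, and let $T$ be a tree on $[n]$ with a vertex of degree at least $d\ge2$. Then
\[
L(\Star_n)\st L(T)\st L(B_{n,d})\st L(\Path_n).
\]
\end{thm}

Hence the path is also extremal for the largest load and for $\sum_e f(\text{load of }e)$, where $f$ is any nondecreasing function. This includes the electrical energy and the concave costs of branched transport.

The variables $X_n$ are extremal in a second sense. Let $\HH^1$ denote one-dimensional Hausdorff measure.

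\begin{thm}\label{thm_cont}
Let $(\Gamma,d_\Gamma)$ be a compact connected metric space with $\HH^1(\Gamma)=1$. Let $U_1,\dots,U_s,V_1,\dots,V_s$ be independent with law $\HH^1$, and put
\[
M_s(\Gamma)=\min_{\sigma}\sum_{i=1}^s d_\Gamma(U_i,V_{\sigma(i)}),
\]
the minimum being over permutations of $[s]$. Then $M_s(\Gamma)\st X_{s+1}$ for every $s\ge1$, with equality in distribution for $\Gamma=[0,1]$.
\end{thm}

\subsection{Moments and Asymptotic Behavior}
Combining Theorem \ref{thm_graph} with the formulas of \cite{FV}, every connected graph on $n$ vertices satisfies
\[
\E(X_G)\le\frac{2^{2n-3}(n-1)\,(n-1)!^2}{(2n-1)!},\qquad
\E(X_G^2)\le\frac{(n-1)(7n-4)}{30n}.
\]
Equality holds only for the path. Indeed, any other graph has diameter less than $n-1$, so $X_G$ and $X_n$ have different laws. With $n=s+1$ the same two bounds hold for $M_s(\Gamma)$.

The variable $M_s([0,1])$ is $s$ times the $L^1$ distance between two empirical distribution functions. Donsker's theorem therefore gives, for $r>0$,
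\[
\lim_{n\to\infty}\ \max_G\ \PP\big(X_G>r\sqrt{2n}\big)=\PP\Big(\int_0^1|B(x)|\,dx>r\Big),
\]
where $B$ is a standard Brownian bridge.

\subsection{A Test on Trees}
Let $\Gamma$ be a finite tree whose edges are regarded as segments. Let $P_s,P_s'$ be the empirical measures of two independent samples of size $s$ from a law $P$ on $\Gamma$. If $x$ is neither a vertex nor a sample point, let $\Gamma_x$ be either component of $\Gamma\setminus\{x\}$. The analogue of the Kolmogorov--Smirnov statistic is
\[
D_s=\max_x|P_s(\Gamma_x)-P_s'(\Gamma_x)|.
\]
Its law depends on $\Gamma$ and $P$, but the classical critical values remain valid.

\begin{cor}\label{cor_ks}
For every finite tree $\Gamma$, every atomless $P$ and all integers $s,k\ge1$,
\[
\PP(sD_s\ge k)\le 2\binom{2s}{s}^{-1}\sum_{j\ge1}(-1)^{j-1}\binom{2s}{s-jk}.
\]
\end{cor}

The right side is the exact probability for an interval, due to Gnedenko and Korolyuk \cite{GK}.

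\subsection{Examples and Limitations}
There is little room in Theorem \ref{thm_graph}. For $n=4$ and $s=2$, the table gives the number of equally likely outcomes with $W_1\le r$.

\medskip
\renewcommand{\arraystretch}{1.2}
\begin{center}
\begin{tabular}{|l|l||r|r|r|r|r|r|r|}\hline
Model & Tree & $r=0$ & $1$ & $2$ & $3$ & $4$ & $5$ & $6$\\ \hline
Histograms & star & 10 & 34 & 70 & 88 & 100 & 100 & 100\\
 & path & 10 & 34 & 64 & 84 & 94 & 98 & 100\\ \hline
Samples & star & 28 & 100 & 190 & 238 & 256 & 256 & 256\\
 & path & 28 & 100 & 178 & 226 & 246 & 254 & 256\\ \hline
Subsets & star & 6 & 18 & 30 & 36 & 36 & 36 & 36\\
 & path & 6 & 18 & 30 & 34 & 36 & 36 & 36\\ \hline
\end{tabular}
\end{center}
\medskip

Three natural extensions already fail for $n=4$.
\begin{enumerate}
\item \emph{Other exponents.} Use the cost $d_G^{\,p}$ with $p>1$ in the subset model with $s=2$. The optimal cost exceeds $2$ with probability $12/36$ on the star and $10/36$ on the path.
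\item \emph{Dependent measures.} Let $\mu$ be a uniform subset of size $2$ and $\nu$ its complement. The mean distance is $3$ on the star and $8/3$ on the path.
\item \emph{Different laws.} Let $\mu$ be a uniform point mass and $\nu=(\frac14,\frac14,\frac14,\frac14)$. The largest load equals $\frac34$, its maximum, with probability $\frac34$ on the star and $\frac12$ on the path.
\end{enumerate}
We do not know whether Theorem \ref{thm_graph} holds for Dirichlet laws with $\alpha<1$, or whether the cycle is extremal among $2$-connected graphs.

\section{Approach}\label{sec_approach}

We prove Theorem \ref{thm_loads} for the laws (H) and obtain (D) as a limit. The tree is changed one step at a time by two operations that are familiar in extremal graph theory (see \cite{Csi,Moh}). The task is to show that each step moves the joint law of the loads in one direction.

To record this law for all $s$ at once, take indeterminates $t,v_0,v_1,\dots$ and put $v_{-x}=v_x$. Let $\A$ be the ring of power series in $t$ whose coefficients are real polynomials in the $v_x$. Let $\A_+$ consist of the series in which every monomial has a nonnegative coefficient. Put
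\[
\varphi(x)=\sum_{i-j=x}w_iw_j\,t^{i+j},\qquad x\in\Z .
\]
The function $\varphi$ is even and $\varphi(x)$ is divisible by $t^{|x|}$. This divisibility makes all sums below converge formally.

We call $\xi(i)=\mu(i)-\nu(i)$ the \emph{charge} of $i$. For a tree $T$ define
\[
S_T=\sum_{\substack{\xi\in\Z^n\\ \xi(1)+\dots+\xi(n)=0}}\ \prod_{i}\varphi(\xi(i))\prod_e v_{\xi(A_e)} .
\]
Then
\begin{equation}\label{eq_coeff}
[t^{2s}]\,S_T=Z^2\,\E\prod_e v_{\text{load of }e}.
\end{equation}

Let $\K$ be the set of series in which the coefficient of each power of $t$ is a nonnegative linear combination of terms $(v_x-v_y)m$, with $m$ a monomial and $|x|>|y|$. It is closed under convergent sums and under multiplication by $\A_+$.

\begin{lem}\label{lem_order}
If $S_{T'}-S_T\in\K$, then $L(T)\st L(T')$ under the law {\rm(H)}.
\end{lem}

\begin{proof}
Let $F$ be nondecreasing in each coordinate. Define a linear functional on polynomials by sending $v_{x_1}\cdots v_{x_{n-1}}$, $x_1\ge\dots\ge x_{n-1}\ge0$, to $F(x_1,\dots,x_{n-1})$, and monomials of other degrees to $0$. Increasing one entry of a list does not decrease any entry of its decreasing rearrangement. So the functional is nonnegative on each term $(v_x-v_y)m$. Now use \eqref{eq_coeff}.
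\end{proof}

Both operations are controlled by one property of $\varphi$. Call $D:\Z^2\to\A$ \emph{alternating} if
\[
D(y,x)=-D(x,y),\qquad D(-x,-y)=D(x,y).
\]
Such a function vanishes when $|x|=|y|$ and is determined by its values on the wedge $x>|y|$. Call $D$ \emph{positive} if it is alternating and these values lie in $\A_+$. The convolution
\[
(\Phi D)(x,y)=\sum_{a,b\in\Z}\varphi(x-a)\varphi(y-b)D(a,b)
\]
preserves alternating functions, because $\varphi$ is even. For alternating $D$, grouping the points $\pm(a,b)$ and $\pm(b,a)$ gives
\begin{equation}\label{eq_fold}
(\Phi D)(x,y)=\sum_{a>|b|}\Delta(a,b;x,y)\,D(a,b),
\end{equation}
where
\begin{align*}
\Delta(a,b;x,y)={}&\varphi(x-a)\varphi(y-b)+\varphi(x+a)\varphi(y+b)\\
&-\varphi(x-b)\varphi(y-a)-\varphi(x+b)\varphi(y+a).
\end{align*}
This is the alternating sum from the reflection principle of Karlin and McGregor \cite{KM} and Gessel and Zeilberger \cite{GZ}. Our steps can jump over the walls of the wedge, so its sign needs a separate argument.

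\begin{lem}\label{lem_pos}
If $a>|b|$ and $x>|y|$, then $\Delta(a,b;x,y)\in\A_+$. Consequently $\Phi$ preserves positive functions.
\end{lem}

\begin{proof}
Let $e_i$ be the indicator function of $\{-i,-i+2,\dots,i\}$. By Appendix \ref{app} there are power series $c_{ij}(t)$ with nonnegative coefficients such that
\begin{equation}\label{eq_boxes}
\varphi(k)\varphi(l)=\sum_{i,j\ge0}c_{ij}(t)\,e_i(k+l)\,e_j(k-l),\qquad k,l\in\Z.
\end{equation}
Put $A=a+b$, $B=a-b$, $X=x+y$ and $Y=x-y$. All four are positive integers. Substituting \eqref{eq_boxes} gives
\[
\Delta(a,b;x,y)=\sum_{i,j}c_{ij}(t)\big[e_i(X-A)-e_i(X+A)\big]\big[e_j(Y-B)-e_j(Y+B)\big].
\]
The integers $X-A$ and $X+A$ have the same parity, and $|X-A|<X+A$. So the first bracket is nonnegative, and likewise the second. The last assertion follows from \eqref{eq_fold}.
\end{proof}

\section{Proof of Theorems \ref{thm_graph} and \ref{thm_loads}}\label{sec_proof}

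For a tree $H$ with root $o$ and for $c\in\Z$, put
\[
h_H(c)=\sum_{\xi}\ \prod_{i\ne o}\varphi(\xi(i))\prod_{e\in H}v_{\xi(A_e)}.
\]
Here $\xi$ runs over the integer charges on $H\setminus\{o\}$ with total $c$, and $A_e$ is the side of $e$ that does not contain $o$. Clearly $h_H(c)\in\A_+$. Replacing $\xi$ by $-\xi$ shows that $h_H$ is even.

\subsection{Moving Toward the Path}
Let $T_{k,l}$ be obtained from $H$ by attaching at $o$ two paths, called legs, with $k$ and $l$ edges.

\begin{lem}\label{lem_leg}
If $k\ge l\ge1$, then $S_{T_{k+1,l-1}}-S_{T_{k,l}}\in\K$.
\end{lem}

\begin{proof}
Define even functions $u_j:\Z\to\A_+$ by
\[
u_0=\varphi,\qquad u_{j+1}(x)=\sum_{a\in\Z}\varphi(x-a)\,v_a\,u_j(a).
\]
Thus $u_j(x)$ enumerates the charges of total $x$ on a path with $j+1$ vertices, each of the $j$ edges being marked by the total charge that precedes it.

In $T_{k,l}$, the long leg together with $o$ has $k+1$ vertices, and the short leg without $o$ has $l$ vertices. Let $x$ and $y$ be the total charges of these two sets. Then $H\setminus\{o\}$ has charge $-x-y$, and the edge joining the two sets has load $|y|$. Reading each leg from its free end, we get
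\[
S_{T_{k,l}}=\sum_{x,y}h_H(x+y)\,v_y\,u_k(x)\,u_{l-1}(y).
\]
In $T_{k+1,l-1}$, the long leg without $o$ has $k+1$ vertices, and the short leg together with $o$ has $l$ vertices. The edge joining these sets has load $|x|$, so
\[
S_{T_{k+1,l-1}}=\sum_{x,y}h_H(x+y)\,v_x\,u_k(x)\,u_{l-1}(y).
\]
Put $D_{i,j}(x,y)=u_i(x)u_j(y)-u_j(x)u_i(y)$. Subtracting, and grouping the points $\pm(x,y)$ and $\pm(y,x)$, we obtain
\[
S_{T_{k+1,l-1}}-S_{T_{k,l}}=2\sum_{x>|y|}(v_x-v_y)\,h_H(x+y)\,D_{k,l-1}(x,y).
\]

It remains to show that $D_{i,j}$ is positive for $i>j\ge0$. We use induction on $j$. Writing $\delta$ for the indicator function of $\{0\}$, we have $D_{i,0}=\Phi E$ with
\[
E(x,y)=v_xu_{i-1}(x)\,\delta(y)-\delta(x)\,v_yu_{i-1}(y).
\]
The function $E$ is alternating, and its second term vanishes on the wedge. So $E$ is positive, and by Lemma \ref{lem_pos} so is $D_{i,0}$. Next, the recursion for $u_j$ gives
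\[
D_{i+1,j+1}=\Phi\big(v_xv_yD_{i,j}(x,y)\big).
\]
Both multiplication by $v_xv_y$ and $\Phi$ preserve positive functions. This completes the induction.
\end{proof}

\subsection{Moving Toward the Star}
Let $oo'$ be an edge of $T$. Form $T'$ by replacing every edge $o'i$, $i\ne o$, with $oi$. Then $o'$ is a leaf of $T'$.

\begin{lem}\label{lem_star}
We have $S_T-S_{T'}\in\K$.
\end{lem}

\begin{proof}
Let $H$ and $H'$ be the components of $T$ with the edge $oo'$ removed, rooted at $o$ and $o'$. Put
\[
K(a,b)=\sum_{x\in\Z}\varphi(x-a)\,v_x\,\varphi(x-b).
\]
Let $a$ and $b$ be the total charges of $H\setminus\{o\}$ and $H'\setminus\{o'\}$. Summing over the charges of $o$ and $o'$ gives
\[
S_T=\sum_{a,b}h_H(a)h_{H'}(b)K(a,-b),\qquad
S_{T'}=\sum_{a,b}h_H(a)h_{H'}(b)K(a+b,0).
\]
Since $h_{H'}$ is even, $S_T-S_{T'}=\frac12\sum_{a,b}h_H(a)h_{H'}(b)N(a,b)$, where
\[
N(a,b)=K(a,b)+K(a,-b)-K(a+b,0)-K(a-b,0).
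\]
We show that $N(a,b)\in\K$. As $K(a,b)=K(b,a)=K(-a,-b)$, the function $N$ is symmetric and even in each variable. So we may assume $a\ge b\ge0$.

We use the discrete wave operator, in the manner of Askey's positivity proof for linearization coefficients \cite{Ask}:
\[
(\square f)(x,y)=f(x,y+1)+f(x,y-1)-f(x+1,y)-f(x-1,y).
\]
The mixed differences of $(i,j)\mapsto K(a-b+i+j,\,i-j)$ telescope to
\begin{equation}\label{eq_wave}
N(a,b)=\sum_{i=0}^{b-1}\sum_{j=0}^{b-1}(\square K)(a-b+i+j+1,\ i-j).
\end{equation}
Every point in this sum lies in the wedge.

Now $K=\Phi K_0$ with $K_0(x,y)=v_x\delta(x-y)$, and $\square$ commutes with $\Phi$. The function $\square K_0$ equals $v_x-v_y$ when $|x-y|=1$ and vanishes otherwise. It is alternating, and within the wedge it is supported on the points $(m+1,m)$, $m\ge0$. By \eqref{eq_fold} and Lemma \ref{lem_pos},
\[
(\square K)(x,y)=\sum_{m\ge0}(v_{m+1}-v_m)\,\Delta(m+1,m;x,y)\in\K\qquad\text{for }x>|y|.
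\]
Together with \eqref{eq_wave}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm_loads}}
Consider first a law (H). By Lemma \ref{lem_order}, the step from $T_{k,l}$ to $T_{k+1,l-1}$ with $k\ge l\ge1$ increases $L$ in the order $\st$, and the step from $T$ to $T'$ decreases it.

A tree that is not a star has an edge $oo'$ neither of whose ends is a leaf. For this edge, $T'$ has one more leaf than $T$. Repeating the step leads to the star, so $L(\Star_n)\st L(T)$.

For the upper bounds, root $T$ at a vertex $\rho$ of degree at least $d$. If some other vertex has at least two children, choose such a vertex $o$ farthest from $\rho$. The branches below $o$ are legs. Take two of them and apply Lemma \ref{lem_leg} until the shorter one has disappeared. This lowers the number of leaves and does not change the degree of $\rho$. After finitely many rounds, the tree consists of at least $d$ legs attached at $\rho$.

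Now use Lemma \ref{lem_leg} to move vertices onto a longest leg until exactly $d-1$ other legs remain, each with one edge. The result is $B_{n,d}$. Removing $d-2$ more legs in the same way gives the path. This proves the theorem for (H).

For (D), take $g(z)=(1-z)^{-\alpha}$. Then (H) is the law of the counts in $s$ independent draws from a Dirichlet$(\alpha,\dots,\alpha)$ measure. As $s\to\infty$, the pair $(\mu/s,\nu/s)$ converges in distribution to two independent measures with law (D). The vector $L(T)$ is a continuous, positively homogeneous function of $(\mu,\nu)$, so the inequalities pass to the limit. \qed

\subsection{Proof of Theorem \ref{thm_graph}}
Choose a vertex of degree at least $d$; for $d=2$ there always is one. Extend the edges at that vertex to a spanning tree $T$. Since $d_G\le d_T$, we have $W_1^G\le W_1^T$. By \eqref{eq_tree}, $W_1^T$ is the sum of the coordinates of $L(T)$. All assertions now follow from Theorem \ref{thm_loads}. \qed

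\section{Proof of Theorem \ref{thm_cont} and Corollary \ref{cor_ks}}\label{sec_cont}

\emph{The interval.} On $[0,1]$ the monotone matching is optimal, so $M_s([0,1])=\sum_i|U_{(i)}-V_{(i)}|$ in terms of order statistics. The vector $(U_{(1)},\dots,U_{(s)})$ has the law of the first $s$ partial sums of a uniform point of the simplex on $[s+1]$. By \eqref{eq_tree}, $M_s([0,1])$ has the law of $X_{s+1}$.

\emph{Finite trees.} Let $\Gamma$ be a finite tree of segments, with its path metric, total length one and rational edge lengths. Let $m\to\infty$ through multiples of a common denominator. Cut $\Gamma$ into $m$ pieces of length $1/m$, and let $T_m$ be the resulting tree on $m+1$ vertices.

Fix a vertex of $\Gamma$ as root, and move each sample point to the end of its piece that is farther from the root. The moved points are independent and uniform on the $m$ vertices other than the root. Their joint law is within total variation distance $2s/(m+1)$ of that of $2s$ independent uniform vertices, which is the model $g=e^z$. Moving the points changes the matching cost by at most $2s/m$. Hence, in that model, $m^{-1}W_1^{T_m}(\mu,\nu)$ converges in distribution to $M_s(\Gamma)$. The same argument applies to $[0,1]$, for which $T_m$ is the path. Theorem \ref{thm_graph} gives
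\[
M_s(\Gamma)\st M_s([0,1]).
\]

Arbitrary edge lengths are limits of rational ones. The edgewise affine maps onto the approximating trees distort distances and the length measure by factors tending to one, so the inequality persists. By scaling, it also holds for a tree of total length less than one, sampled from its normalized length measure.

\emph{The general case.} We use two facts from \cite[Section 4.4]{AT}. A compact connected metric space with finite $\HH^1$ measure is connected by injective rectifiable arcs. Also, $\HH^1$ is lower semicontinuous under Hausdorff convergence of compact connected sets (Go\l\k{a}b's theorem).

Take a dense sequence $x_1,x_2,\dots$ in $\Gamma$ and put $\Gamma_1=\{x_1\}$. Obtain $\Gamma_{k+1}$ from $\Gamma_k$ by adding an arc that starts at $x_{k+1}$ and is stopped when it first meets $\Gamma_k$. The sets $\Gamma_k$ are finite trees and converge to $\Gamma$ in the Hausdorff metric. So $\lambda_k=\HH^1(\Gamma_k)\to1$.

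With probability $\lambda_k^{2s}$ all sample points lie in $\Gamma_k$. Given this event, they are independent and distributed by normalized length on $\Gamma_k$. The path metric of $\Gamma_k$ is at least $d_\Gamma$. By the case of finite trees,
\[
\PP(M_s(\Gamma)>r)\le\PP(X_{s+1}>r)+1-\lambda_k^{2s}.
\]
Letting $k\to\infty$ proves Theorem \ref{thm_cont}. \qed

\medskip
\emph{Proof of Corollary \ref{cor_ks}.} The statistic $D_s$ is determined by the edges on which the sample points fall and by their order along each edge. Since $P$ is atomless, these orders are conditionally independent and uniform. So the law of $D_s$ depends only on the masses of the edges, and does so continuously. We may therefore assume that $P$ is the length measure of a tree with rational edge lengths.

Move the points to the vertices of $T_m$ as above. The load of a piece is then $s|P_s(\Gamma_x)-P_s'(\Gamma_x)|$ for $x$ in that piece and close to its end nearer the root. This function of $x$ is constant on each of the finitely many open segments between vertices and sample points. For large $m$ each such segment contains a whole piece, and the largest load equals $sD_s$. Theorem \ref{thm_loads}, applied to the first coordinate of $L(T_m)$, now shows that $D_s$ is stochastically at most the same statistic on $[0,1]$. The law of the latter is given in \cite{GK}. \qed

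\appendix

\section{Character Expansions}\label{app}

We prove \eqref{eq_boxes} for every $g$ of the form \eqref{eq_g}. Let
\[
\chi_i(p)=p^{-i}+p^{-i+2}+\dots+p^i=\sum_k e_i(k)p^k .
\]
From the definition of $\varphi$,
\[
\sum_{k,l}\varphi(k)\varphi(l)\,p^{k+l}q^{k-l}
=g(tpq)\,g\Big(\frac{t}{pq}\Big)\,g\Big(\frac{tp}{q}\Big)\,g\Big(\frac{tq}{p}\Big)=:\widehat g .
\]
So \eqref{eq_boxes} says that the coefficient of each power of $t$ in $\widehat g$ is a nonnegative linear combination of the products $\chi_i(p)\chi_j(q)$.

Series with this property are closed under multiplication, because
\[
\chi_i\chi_j=\chi_{|i-j|}+\chi_{|i-j|+2}+\dots+\chi_{i+j}.
\]
They are also closed under $t\mapsto at$ for $a\ge0$. As $g\mapsto\widehat g$ is multiplicative, three cases suffice.

For $g=e^z$ we have $\widehat g=\exp\big(t\chi_1(p)\chi_1(q)\big)$.

For $g=1+z$ we have
\[
\widehat g=1+t^4+(t+t^3)\chi_1(p)\chi_1(q)+t^2\big(\chi_2(p)+\chi_2(q)\big).
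\]

For $g=(1-z)^{-\alpha}$ with $\alpha\ge1$ we use the Gegenbauer polynomials, defined by $(1-2t\zeta+t^2)^{-\lambda}=\sum_kC_k^\lambda(\zeta)t^k$. Let $m_\alpha$ be the probability measure on $[-1,1]$ with density proportional to $(1-r^2)^{\alpha-1}$, and put $\zeta(r)=\cos\beta\cos\theta+r\sin\beta\sin\theta$. We need two classical facts \cite[Sections 18.17(ii) and 18.18(iv)]{DLMF}.
\begin{enumerate}
\item[(i)] If $\lambda\ge\kappa>0$, then $C_k^\lambda$ is a nonnegative linear combination of the $C_j^\kappa$.
\item[(ii)] $\displaystyle\int C_j^\alpha(\zeta(r))\,dm_\alpha(r)=\frac{C_j^\alpha(\cos\beta)\,C_j^\alpha(\cos\theta)}{C_j^\alpha(1)}$, and $C_j^\alpha(1)>0$.
\end{enumerate}
Let $p$ and $q$ lie on the unit circle with arguments $\beta$ and $\theta$, and put $R_\pm=1-2t\cos(\beta\pm\theta)+t^2$. For small real $t$, the beta integral gives
\begin{align*}
\widehat g=(R_+R_-)^{-\alpha}
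&=\int\Big(\frac{1-r}{2}R_++\frac{1+r}{2}R_-\Big)^{-2\alpha}dm_\alpha(r)\\
&=\sum_{k\ge0}t^k\int C_k^{2\alpha}(\zeta(r))\,dm_\alpha(r).
\end{align*}
By (i) with $(\lambda,\kappa)=(2\alpha,\alpha)$, followed by (ii), each coefficient is a nonnegative combination of the products $C_j^\alpha(\cos\beta)C_j^\alpha(\cos\theta)$. Since $\alpha\ge1$, we may apply (i) again with $(\lambda,\kappa)=(\alpha,1)$. Finally $C_i^1(\cos\beta)=\chi_i(p)$ and $C_j^1(\cos\theta)=\chi_j(q)$, which proves \eqref{eq_boxes}.

\end{document}
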